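# Unspecified Attribute Values Do Not Make DNF Easier to Learn, Even for Formulas That Are Easy to Evaluate

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the UAV model of Goldman, Kwek and Scott, a membership query may leave attributes unspecified. The reply says whether the completions of the example are all positive, all negative, or mixed. We prove, with no complexity assumption, that such queries have no effect on the polynomial-time learnability of DNF formulas. When hypotheses may be arbitrary circuits, DNF is learnable with these queries if and only if it is learnable with ordinary membership queries. This holds for deterministic and randomized exact learning with ordinary equivalence queries, and for distribution-free PAC learning from total examples.

We prove this in a stronger form. We construct a class of DNF formulas on which *every* query with unspecified attributes can be answered in polynomial time. We then show that a polynomial-time UAV learner for this class alone would yield a polynomial-time learner for all DNF formulas that uses only ordinary queries. Hence, if one-way functions secure against polynomial-size circuits exist and DNF is hard to PAC learn from random examples, then this class is not learnable in polynomial time in the UAV model.

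**Keywords:** Unspecified attributes, exact learning, membership queries, DNF formulas, learning from entailment, reductions among learning problems

## 1 INTRODUCTION

Suppose we want to acquire the rules by which an expert decides that an insurance claim needs review. We could show her complete claims and record her decisions. It seems far more useful to ask general questions, such as whether every late claim from a new customer is reviewed, whatever its other details. One answer then settles exponentially many cases. Indeed, if her rules form a DNF formula, we can propose any rule and be told whether it is valid.

Goldman, Kwek and Scott [15] formalized such questions in their model of learning with *unspecified attribute values* (UAV). Their oracle UAV-MQ takes an example from $\{0,1,*\}^n$. It replies "+" if all completions are positive, "−" if all are negative, and "?" otherwise. This oracle is provably stronger than the standard membership oracle MQ.

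For DNF formulas the oracle must solve an NP-hard problem. Goldman et al. therefore also considered a teacher who inspects the terms of her formula one at a time, and who sometimes replies "?" when the true answer is "+". In this representation-dependent (RUAV) model they learned all DNF formulas in polynomial time. They left the learnability of DNF in the UAV model open.

There are two reasons to hope for a positive result. The first is the strength of the oracle. Angluin and Kharitonov [5] made ordinary membership queries useless by attaching signatures to the examples, but a UAV learner can leave the signature unspecified and let the oracle search for it. The second reason is that a real expert must be able to compute her answers, and this restricts the formula she can hold. The familiar classes for which she can do so include monotone DNF, Horn sentences, read-twice DNF and decision trees. All of these are learnable with queries [2, 4, 1, 9]. One might expect the same of every class of DNF formulas that can be evaluated efficiently on partial examples.

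We show that the two advantages together do not make the problem easier. We construct a class $\mathcal G$ of *guarded* DNF formulas with the following properties.

1. A deterministic polynomial-time algorithm classifies any example, with any number of unspecified attributes, under any given formula of $\mathcal G$ (Theorem 9).
2. If $\mathcal G$ is learnable in polynomial time with the UAV-MQ oracle, then *all* DNF formulas are learnable in polynomial time with the MQ oracle (Theorem 11). Here hypotheses are circuits, and learning is either exact or distribution-free PAC.

Neither statement uses an unproved assumption, and the reduction preserves determinism. In particular, the two membership oracles are equivalent for the polynomial-time learning of DNF by circuits.

Combined with known results, this gives a representation-independent hardness result. If one-way functions secure against polynomial-size circuits exist, and DNF is hard to learn from random examples, then $\mathcal G$ is not learnable in polynomial time in the UAV model. Under these assumptions one class has two polynomial-time procedures for answering membership queries, and only the less accurate one permits learning. So the positive result for the RUAV model is not explained by the teacher's efficiency. It depends on what her inaccuracy reveals about her formula.

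Goldman et al. posed their question for a learner that also has an evaluation oracle. We show that this version is equivalent to standard exact learning with an NP oracle. As a by-product of the construction, no amount of computation suffices if the hypotheses must be DNF formulas of polynomial size.

## 2 THE LEARNING MODEL

We identify "+" with 1 and "−" with 0, and write $[k]=\{1,\ldots,k\}$. An example $\rho\in\{0,1,*\}^n$ is *total* if it contains no $*$. A *completion* of $\rho$ is a total example that agrees with it on all specified attributes. For a boolean function $f$, the value $f(\rho)$ is the common value of $f$ on the completions of $\rho$ if there is one, and is "?" otherwise. We use the following oracles [2, 15].

**Membership queries.** MQ returns $f(x)$ for a total example $x$. UAV-MQ returns $f(\rho)$ for any $\rho$.

**Equivalence queries.** Given a hypothesis $h$, EQ returns a total example that $h$ misclassifies, or "yes" if there is none. UAV-EQ does the same over all of $\{0,1,*\}^n$. The teacher may choose any counterexample.

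**Evaluation queries.** Given a boolean hypothesis $h$ and an example $\rho$, EV returns $h(\rho)$. A learner has this oracle only when we say so.

The learner is given the number of attributes and a bound on the number of terms of the target. Running times are measured in these parameters. An exact learner must output a hypothesis that has no counterexample. A randomized one must do so with probability at least $2/3$ against every teacher.

A PAC learner [23] receives labeled examples from an arbitrary unknown distribution in place of an equivalence oracle. It must reach error at most $\epsilon$ with probability at least $1-\delta$, and its time may also be polynomial in $1/\epsilon$ and $1/\delta$. The distribution is over total examples, except in *UAV PAC* learning, where it is over $\{0,1,*\}^n$. *UAV exact* learning means exact learning with UAV-EQ.

Unless stated otherwise, hypotheses are arbitrary boolean circuits. In the two UAV models our hardness results also allow circuits that compute a three-valued prediction directly. Such a circuit gives a boolean circuit on total examples if we read "?" as "−".

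**Observation 1** *A polynomial-time UAV exact learner yields a polynomial-time exact learner that uses* EQ *in place of* UAV-EQ. *A polynomial-time UAV PAC learner yields a polynomial-time PAC learner. In both cases the other oracles are unchanged.*

This is essentially Observation 9 of [15]. A total counterexample is a legal reply of UAV-EQ, and when none exists we may stop. Likewise, a distribution over total examples is legal in UAV PAC learning. Thus it suffices to prove hardness for learners that may *ask* about partial examples but need only *classify* total ones.

## 3 RELATED WORK

Partial examples, and oracles for them, go back to Valiant [23]. Goldman et al. [15] showed that any class learnable with MQ and EQ is UAV exactly learnable with UAV-MQ, UAV-EQ and EV. Our reduction goes in the other direction. The model was studied further by Birkendorf, Klasner, Kuhlmann and Simon [8] and by Bshouty and Wilson [11]. The exponential lower bounds of [8] for subclasses of DNF concern the UAV-MQ oracle used alone. They apply even to monotone DNF, which is easy once equivalence queries are allowed.

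The closest earlier result is that of Angluin and Kharitonov [5], which we use in the following form.

> Suppose there are one-way functions that cannot be inverted by polynomial-size circuits. If DNF is PAC learnable in polynomial time with MQ, then it is PAC learnable in polynomial time without queries.

They state this in the equivalent language of prediction. DNF is not PAC learnable in polynomial time without queries under any one of several assumptions. These include the hardness of refuting random $k$-SAT formulas (Daniely and Shalev-Shwartz [12]), the existence of local pseudorandom generators with polynomial stretch (Daniely and Vardi [13, Assumption 2.1]), and the $2^{O(n^\beta)}$-time hardness of learning with errors for some $\beta\in(1/2,1)$ (Vardi [24]). On the positive side, Bshouty, Cleve, Gavaldà, Kannan and Tamon [10] learn DNF in randomized expected polynomial time from EQ and an NP oracle, using depth-3 hypotheses. Jackson [21] learns DNF with MQ under the uniform distribution.

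Some other queries reduce to UAV-MQ, so our results apply to them too. A subset query with a DNF hypothesis takes one UAV-MQ per term, and a counterexample can be found by specifying attributes one at a time. In learning from entailment [14], the learner asks whether a CNF formula implies a clause. This is one UAV-MQ to the negated formula.

Several of our ingredients are borrowed. Writing a computation into the example, so that a DNF formula can check it, is the method of [5]. The use of separate attributes for a variable and its negation appears in Kearns, Li, Pitt and Valiant [22]. Error-correcting codes have been used to neutralize *local* membership queries [6, 7]. We need list recovery instead, which we obtain from the expanders of Guruswami, Umans and Vadhan [16] and the familiar device of decoding one prefix at a time. Lemma 4 uses the collision argument behind the leftover hash lemma [20]. Our random guard is in the spirit of Angluin's approximate fingerprints [3].

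## 4 A CLASS OF GUARDED DNF FORMULAS

We embed an arbitrary DNF formula $f$ in a larger formula. An input of $f$ is encoded as a codeword, and each symbol of the codeword is written as a singleton set in its own block of attributes. There are three ideas.

First, a query that allows few symbols in every block is consistent with few codewords. It can be answered by evaluating $f$ on each of them.

Second, a query that allows many symbols in some block also allows a special large set in that block, which we call *rich*. On any fixed example containing a rich set, a hidden random *guard* almost surely switches off all terms that depend on $f$. Sets of intermediate size could reveal the guard, so terms independent of the guard make all examples containing them positive.

Third, the teacher must be correct even on the rare queries that defeat the guard. For this purpose the computation of the codeword is stored in a chain of copies, and every rich set disconnects one link of the chain. What remains is a unate problem at each end, together with a bipartite matching problem.

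Throughout, $p$ is a power of two that exceeds a sufficiently large absolute constant, and
$$L=p^7,\qquad K=p^{60},\qquad N=p^{100},\qquad \Sigma=[N].$$
We make no attempt to optimize these exponents. We begin with the code.

**Theorem 2 (Guruswami, Umans and Vadhan [16])** *Fix constants $\alpha,\eta>0$. For $2\le\kappa\le 2^p$ there is a function $\Gamma:\{0,1\}^p\times[d]\to[M]$, computable in deterministic time polynomial in $p$, with $d=O((p\log\kappa)^{1+1/\alpha})$ and $M\le d^2\kappa^{1+\alpha}$, such that $|\Gamma(R\times[d])|\ge(1-\eta)d\kappa$ for every $R\subseteq\{0,1\}^p$ of size $\kappa$.*

**Lemma 3** *There are $D\le p^5$ and a polynomial-time computable map $c:\{0,1\}^p\to\Sigma^D$ with the following property. For any sets $S_1,\ldots,S_D\subseteq\Sigma$ of size less than $K$, fewer than $2K$ strings $x$ satisfy $c_j(x)\in S_j$ for all $j$. These strings can be listed in deterministic time polynomial in $p$.*

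**Proof:** Apply Theorem 2 with $\alpha=1/2$, $\eta=1/4$ and $\kappa=2K$. For large $p$ we have $d\le p^4$ and $M\le 2^{3/2}p^{98}\le N$. Let $D=pd$, index the coordinates by pairs $(i,k)\in[p]\times[d]$, and put
$$c_{(i,k)}(x)=\Gamma(x_1\cdots x_i0^{p-i},\,k).$$
The conditions on coordinates whose first index is at most $i$ depend only on $x_1\cdots x_i$. Let $R_i\subseteq\{0,1\}^i$ be the set of prefixes that satisfy them.

Suppose $R_i$ had $2K$ members. Padded with zeros, they would have at least $3dK/2$ images under $\Gamma$. All of these lie in $\bigcup_k S_{(i,k)}$, which has fewer than $dK$ elements. Hence $|R_i|<2K$. Since $R_i\subseteq R_{i-1}\times\{0,1\}$, we can compute $R_1,\ldots,R_p$ in turn. □

Next we define rich sets. Identify $\Sigma$ with the field $GF(N)$ in a fixed way, keeping the order of the integers. Let $\pi:GF(N)\to\{0,1\}^{\log L}$ be a fixed surjective $GF(2)$-linear map, and define the hash functions $\chi_\sigma(\tau)=\pi(\sigma\tau)$, where the product is taken in the field. A nonempty set $E\subseteq\Sigma$ is **rich** if $\chi_{\min E}$ takes all $L$ hash values on $E$. A rich set has at least $L$ elements, and every superset with the same minimum is rich.

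**Lemma 4** *Every $A\subseteq\Sigma$ with $|A|\ge K$ has a rich subset.*

**Proof:** Let $B$ consist of the $K/2$ largest elements of $A$. Let $q_\sigma$ be the probability that $\chi_\sigma(\tau)=\chi_\sigma(\tau')$ for independent uniform $\tau,\tau'\in B$. Always $q_\sigma\ge1/L$. If $\chi_\sigma$ misses a hash value on $B$, then $q_\sigma\ge 1/(L-1)\ge 1/L+1/L^2$.

For $\tau\ne\tau'$ and uniform $\sigma$, the field element $\sigma(\tau-\tau')$ is uniform. So the average of $q_\sigma$ over $\Sigma$ is at most $1/L+2/K$. By Markov's inequality, the number of $\sigma$ for which $\chi_\sigma$ misses a value on $B$ is at most $2NL^2/K=2p^{54}<K/2$. Hence for some $\sigma$ among the $K/2$ smallest elements of $A$, the function $\chi_\sigma$ takes all values on $B$. The set $\{\tau\in A:\tau\ge\sigma\}$ is rich. □

The first $DN$ attributes of our formulas form a vector $z$. We view it as a sequence of *blocks* $E_1,\ldots,E_D\subseteq\Sigma$, where $z_{j,\tau}=1$ means $\tau\in E_j$.

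- We say that $z$ has **type 0** if all blocks are singletons.
- We say that $z$ has **type** $\sigma\in[N]$ if one block is rich with minimum $\sigma$ and all other blocks are singletons.

We call $z$ **admissible** if it has a type.

**Lemma 5** *In time polynomial in $p$ one can construct DNF formulas $\mathrm{Bad}$ and $\mathrm{Keep}_1,\ldots,\mathrm{Keep}_N$ such that:*

*(a) $\mathrm{Bad}(z)=1$ if and only if $z$ is not admissible;*

*(b) for admissible $z$, $\mathrm{Keep}_\sigma(z)=0$ if and only if $z$ has type $\sigma$.*

**Proof:** The condition $\min E_j=\sigma$ is a conjunction of literals. The formula Bad has a term for each of the following conditions, with contradictory terms discarded.

- For each $j$: $E_j=\emptyset$.
- For each $j\ne j'$, $\sigma\ne\tau$ and $\sigma'\ne\tau'$: $\sigma,\tau\in E_j$ and $\sigma',\tau'\in E_{j'}$.
- For each $j$, each $\sigma<\tau$ and each hash value $a$: $\min E_j=\sigma$, $\tau\in E_j$, and $E_j\cap\chi_\sigma^{-1}(a)=\emptyset$.

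All these terms are false exactly when every block is nonempty, at most one block has two or more elements, and such a block is rich. This proves (a).

The formula $\mathrm{Keep}_\sigma$ has two kinds of terms.

- For each hash value $a$: no block meets $\chi_\sigma^{-1}(a)$.
- For each $j$, each $\sigma'\ne\sigma$ and each $\tau>\sigma'$: $\min E_j=\sigma'$ and $\tau\in E_j$.

If $z$ has type 0, a term of the first kind holds, because $D<L$. If $z$ has a type other than $0$ and $\sigma$, a term of the second kind holds. If $z$ has type $\sigma$, its rich block falsifies all terms of the first kind. That block is the only one with more than one element, so all terms of the second kind are false too. □

We now describe the remaining attributes. Fix a circuit of fan-in at most two, constructible in time polynomial in $p$, with input wires $x_1,\ldots,x_p$ and output wires $w_{j,\tau}$. The wire $w_{j,\tau}$ carries 1 exactly when $c_j(x)=\tau$. Let $W$ be the set of all wires. A pair $(w,b)\in W\times\{0,1\}$ is a *claim* that wire $w$ carries the value $b$. The remaining attributes describe $N+1$ sets of claims $Y_0,\ldots,Y_N$, with one attribute for each set and claim. We call the inclusion $Y_{\sigma-1}\subseteq Y_\sigma$ **link** $\sigma$. The type of a total example is the type of its vector $z$.

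Let $f$ be a DNF formula over $x_1,\ldots,x_p$ with at most $p$ terms. We attach a DNF formula to each end of the chain. The formula $\mathrm{Left}(z,Y_0)$ is true if

- $Y_0$ contains no claim about some wire, or
- some block is a singleton $E_j=\{\tau\}$ and $(w_{j,\tau},1)\notin Y_0$.

The formula $\mathrm{Right}_f(Y_N)$ is true if

- $Y_N$ contains both claims about some wire, or
- $Y_N$ contains claims about the inputs and output of some gate that contradict that gate, or
- for some term of $f$, $Y_N$ contains $(x_i,1)$ for each of its literals $x_i$ and $(x_i,0)$ for each of its literals $\overline{x_i}$.

Note that $\mathrm{Right}_f$ is monotone. The *public* part of our formula depends only on $p$:
$$\mathrm{Pub}=\mathrm{Bad}(z)\ \vee\ \mathrm{Left}(z,Y_0)\ \vee\ \bigvee_{\sigma=1}^N\big(\mathrm{Keep}_\sigma(z)\wedge[\,Y_{\sigma-1}\not\subseteq Y_\sigma\,]\big).$$
The failure of a link is a DNF formula with $2|W|$ terms. So after distributing, Pub is a DNF formula of size polynomial in $p$. For a function $g$ of $z$, let
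$$F_{f,g}=\mathrm{Pub}\ \vee\ \big(g(z)\wedge\mathrm{Right}_f(Y_N)\big).$$

A **guard** is a function $g$ of one of the following two kinds.

- Given a coloring $\gamma:[D]\times\Sigma\to[D+1]$ of the attributes of $z$, let $g_\gamma(z)=1$ if some color appears on no attribute that is set to 1. This is a DNF formula with $D+1$ terms.
- The *ideal* guard has $g_*(z)=1$ if $z$ has at most $D$ ones.

Every guard is nonincreasing in $z$ and equals 1 on type 0. By the pigeonhole principle, $g_\gamma\ge g_*$.

Let $\mathcal G_p$ be the set of all formulas $F_{f,g_\gamma}$, written out in DNF, and let $\mathcal G=\bigcup_p\mathcal G_p$. A member of $\mathcal G_p$ has at least $p$ attributes, and its numbers of attributes and terms are polynomial in $p$. We list its terms in a fixed order, so that $p$, $f$ and $\gamma$ can be read from it in polynomial time. The function $F_{f,g_*}$ is not in $\mathcal G$. It will serve to simulate the members of $\mathcal G$.

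For $x\in\{0,1\}^p$, let $\mathrm{enc}(x)$ be the total example in which $E_j=\{c_j(x)\}$ for all $j$ and each $Y_i$ is the set of claims that are true on input $x$.

**Lemma 6** *Let $g$ be a guard.*

*(a) $F_{f,g}(\mathrm{enc}(x))=f(x)$ for all $x$.*

*(b) Every negative example of $F_{f,g}$ of type 0 equals $\mathrm{enc}(x)$ for some $x$.*

*(c) Let $u$ be obtained from $\mathrm{enc}(x)$ by replacing one block with a rich set. Then $\mathrm{Pub}(u)=0$. If $f(x)=0$, then also $F_{f,g}(u)=0$.*

**Proof:** On $\mathrm{enc}(x)$ we have $\mathrm{Pub}=0$, $g=1$ and $\mathrm{Right}_f=f(x)$. This gives (a).

Consider a negative example of type 0. Here $g$ and all the formulas $\mathrm{Keep}_\sigma$ equal 1. So Left and $\mathrm{Right}_f$ are false, and $Y_0\subseteq\cdots\subseteq Y_N$. The set $Y_0$ has at least one claim about each wire and $Y_N$ has at most one. Thus all the sets are equal and assign one value to each wire. No gate is contradicted, so these are the values computed on some input $x$. If $E_j=\{\tau\}$, then $w_{j,\tau}$ carries 1, so $\tau=c_j(x)$. This gives (b).

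In (c), the example $u$ is admissible, all links hold, and Left remains false. So $\mathrm{Pub}(u)=0$. The value of $\mathrm{Right}_f$ is still $f(x)$. □

## 5 EVALUATING GUARDED FORMULAS WITH UNSPECIFIED ATTRIBUTES

Fix an example $\rho$, possibly with unspecified attributes. Its completions are described by independent conditions
$$\underline E_j\subseteq E_j\subseteq\overline E_j,\qquad \underline Y_i\subseteq Y_i\subseteq\overline Y_i.$$
Each lower set consists of the attributes that $\rho$ sets to 1, and each upper set of those it does not set to 0. The singletons allowed in block $j$ are given by
$$S_j=\{\tau:\underline E_j\subseteq\{\tau\}\subseteq\overline E_j\}.$$

We first deal with completions that contain a rich set. For a pair $(j,\sigma)\in[D]\times[N]$, define
$$\widehat E=\{\tau\in\overline E_j:\tau\ge\sigma\},\qquad
\widehat Y_i=\begin{cases}\bigcap_{i\le k<\sigma}\overline Y_k&\text{if } 0\le i<\sigma,\\[2pt] \bigcup_{\sigma\le k\le i}\underline Y_k&\text{if }\sigma\le i\le N,\end{cases}$$
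and for each $j'\ne j$ define
$$B_{j'}=\{\tau\in S_{j'}:(w_{j',\tau},1)\in\widehat Y_0\}.$$
Thus the sets of claims are as large as possible to the left of link $\sigma$, and as small as possible to its right. Call the pair $(j,\sigma)$ **open** if

1. $\sigma\in\overline E_j$, $\underline E_j\subseteq\widehat E$, and $\widehat E$ is rich;
2. $\underline Y_i\subseteq\widehat Y_i\subseteq\overline Y_i$ for all $i$;
3. $\widehat Y_0$ contains a claim about every wire, and every $B_{j'}$ is nonempty.

These conditions can be tested in polynomial time without knowing $f$ or the guard. A **canonical completion** for an open pair has $E_j=\widehat E$, has $Y_i=\widehat Y_i$ for all $i$, and has a singleton from $B_{j'}$ in each block $j'\ne j$.

**Lemma 7** *Let $g$ be a guard.*

*(a) Every canonical completion for an open pair is a completion of $\rho$ on which $\mathrm{Pub}=0$.*

*(b) If $\rho$ has a completion of nonzero type that is negative for $F_{f,g}$, then some open pair has a negative canonical completion.*

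**Proof:** A canonical completion is a completion of $\rho$ by conditions 1 and 2 and the inclusions $B_{j'}\subseteq S_{j'}$. It has type $\sigma$, so Bad and $\mathrm{Keep}_\sigma$ are false. Every link other than $\sigma$ holds by the definition of the sets $\widehat Y_i$. Left is false by condition 3 and the definition of the sets $B_{j'}$. This proves (a).

For (b), let $u$ be a negative completion whose block $E_j$ is rich with minimum $\sigma$. Then $\underline E_j\subseteq E_j\subseteq\widehat E$ and $\min\widehat E=\sigma$, which gives condition 1. Since $\mathrm{Pub}(u)=0$, all links other than $\sigma$ hold in $u$. Therefore
$$\underline Y_i\subseteq Y_i\subseteq\widehat Y_i\subseteq\overline Y_i\quad(i<\sigma),\qquad
\underline Y_i\subseteq\widehat Y_i\subseteq Y_i\subseteq\overline Y_i\quad(i\ge\sigma),$$
which gives condition 2. Left is false on $u$ and $Y_0\subseteq\widehat Y_0$. So $\widehat Y_0$ has a claim about every wire, and the singleton of $u$ in each block $j'\ne j$ comes from $B_{j'}$. Thus $(j,\sigma)$ is open.

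Let $\widehat u$ be the canonical completion with the same singletons as $u$. Passing from $u$ to $\widehat u$ can only enlarge $E_j$ and shrink $Y_N$. So neither $g$ nor $\mathrm{Right}_f$ increases. Together with (a), this shows that $\widehat u$ is negative. □

Figure 1 gives the evaluation algorithm.

```
Boolean HasNegative(ρ)
1  for each open pair (j, σ)
2      if some canonical completion for (j, σ) is negative then return true
3  if |S_j| ≥ K for some j then return false
4  for each x such that c_j(x) ∈ S_j for all j
5      if enc(x) is a completion of ρ and f(x) = 0 then return true
6  return false

Label Classify(ρ)
1  if HasNegative(ρ) = false then return +
2  if some term of Pub is satisfied by some completion of ρ then return ?
3  v := ρ with each * in z set to 0 and each * in Y_0, ..., Y_N set to 1
4  if HasNegative(v) = true then return − else return ?
```

Figure 1: The algorithm **Classify**, which computes $F_{f,g}(\rho)$, and its subroutine **HasNegative**, which decides whether $\rho$ has a negative completion.

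**Lemma 8** *For every guard $g$ and every $\rho$,* **Classify** *returns $F_{f,g}(\rho)$.*

**Proof:** We first consider **HasNegative**. If it returns true, then $\rho$ has a negative completion by Lemma 7(a) or Lemma 6(a).

Suppose it reaches Line 3. Every negative example is admissible, and by Lemma 7(b) no negative completion has nonzero type. So by Lemma 6, every negative completion equals $\mathrm{enc}(x)$ for some $x$ with $f(x)=0$.

Suppose further that $|S_j|\ge K$ for some $j$. Then $\underline E_j=\emptyset$, and $\overline E_j$ has a rich subset by Lemma 4. If some $\mathrm{enc}(x)$ were a negative completion, we could replace its $j$th block with this subset. By Lemma 6(c) the result would be a negative completion of nonzero type, which is impossible. So Line 3 is correct. If there is no such $j$, Lines 4 and 5 examine every encoding that is a completion of $\rho$. Hence **HasNegative** is correct.

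It follows that Line 1 of **Classify** is correct, and that $\rho$ has a negative completion if the algorithm continues. If the test in Line 2 succeeds, then $\rho$ also has a positive completion. Otherwise $F_{f,g}=g\wedge\mathrm{Right}_f$ on all completions of $\rho$. This function is nonincreasing in $z$ and nondecreasing in the other attributes, so it attains its maximum at $v$. Thus Line 4 is correct. □

**Theorem 9** *There is a deterministic polynomial-time algorithm that, given $F\in\mathcal G$ and an example $\rho$ with any number of unspecified attributes, outputs $F(\rho)$.*

**Proof:** Read $p$, $f$ and $\gamma$ from $F$ and run **Classify**. Its Line 2 inspects the terms of Pub one at a time. Line 4 of **HasNegative** is reached only when every $S_j$ has fewer than $K$ elements, so Lemma 3 applies. It remains to implement Line 2 of **HasNegative** for each of the at most $DN$ open pairs.

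By Lemma 7(a), a canonical completion is negative exactly when $\mathrm{Right}_f(\widehat Y_N)=0$ or $g_\gamma(z)=0$. The first condition does not depend on the choice of singletons and is tested directly. The second says that all $D+1$ colors appear.

Let $Q$ be the set of colors that do not occur as $\gamma(j,\tau)$ with $\tau\in\widehat E$. Form a bipartite graph between $Q$ and the blocks $j'\ne j$. Join a color to $j'$ if it equals $\gamma(j',\tau)$ for some $\tau\in B_{j'}$. Each of these blocks supplies exactly one color, and each $B_{j'}$ is nonempty. So the singletons can be chosen to supply all of $Q$ if and only if the graph has a matching that covers $Q$. This can be decided in polynomial time. □

## 6 RELATIONSHIPS WITH THE STANDARD LEARNING MODELS

We now run the same algorithm with the ideal guard. It then needs only black-box access to $f$, and its answers are almost always those of a randomly guarded formula.

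**Lemma 10** *Fix $f$.*

*(a) The value $F_{f,g_*}(\rho)$ can be computed from $\rho$ in deterministic time polynomial in $p$, using only an* MQ *oracle for $f$.*

*(b) For every fixed $\rho$ and a uniformly random coloring $\gamma$,*
$$\Pr_\gamma\big[F_{f,g_\gamma}(\rho)\ne F_{f,g_*}(\rho)\big]\le 2^{1-p}.$$

**Proof:** In a canonical completion, $z$ has at least $L>D$ ones, so $g_*(z)=0$. By Lemma 7(a), the test in Line 2 of **HasNegative** therefore succeeds for every open pair. The only remaining use of $f$ is in Line 5, where a membership query suffices. This proves (a).

For (b), first consider a total example $u$. The two functions can differ on $u$ only if $\mathrm{Pub}(u)=0$, $g_*(z)=0$ and $g_\gamma(z)=1$. The first two conditions do not involve $\gamma$. They imply that $z$ has a rich block, and hence at least $L$ ones. So the probability of a difference is at most
$$(D+1)\Big(1-\frac1{D+1}\Big)^L\le 2p^5e^{-p^2/2}\le2^{-p}.$$

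Now let $\rho$ be arbitrary. Let $v$ be the completion defined in Line 3 of **Classify**. If $\rho$ has a completion that is negative for $F_{f,g_*}$, fix one and call it $u$. Neither choice depends on $\gamma$. So with probability at least $1-2^{1-p}$ the two functions agree on $v$, and also on $u$ if it exists. Assume that they do.

If $u$ exists, both functions have a negative completion. Otherwise neither has one, since $F_{f,g_\gamma}\ge F_{f,g_*}$. By the proof of Lemma 8, each function has a positive completion exactly when Pub has one or $v$ is positive. So they agree in this respect too, and they give $\rho$ the same classification. □

We can now prove our main result.

**Theorem 11** *If $\mathcal G$ is exactly learnable in polynomial time using the* UAV-MQ *and* EQ *oracles, then the class of all DNF formulas is exactly learnable in polynomial time using the* MQ *and* EQ *oracles, with circuits as hypotheses. If the first learner is deterministic, then so is the second. The same implication holds for PAC learning, with random examples in place of* EQ.

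**Proof:** Let $\mathcal A$ be the learner for $\mathcal G$, and let the polynomial $T(p)$ bound its running time on $\mathcal G_p$. Let the target $f$ have $n$ attributes and at most $s$ terms. Choose the least permitted $p\ge\max(n,s)$ such that
$$T(p)\,2^{1-p}\le \frac1{16p}.$$
In the PAC case require also $p\ge1/\epsilon$ and $p\ge1/\delta$, and let $T(p)$ bound the time of $\mathcal A$ with parameters $\epsilon$ and $\delta/2$. Then $p$ is polynomial in the parameters of the problem.

Regard $f$ as a formula over $p$ attributes, of which the last $p-n$ are irrelevant. For $x\in\{0,1\}^n$ let $e(x)=\mathrm{enc}(x0^{p-n})$. The new learner $\mathcal A'$ runs $\mathcal A$, with the size parameters of $\mathcal G_p$, for at most $T(p)$ steps. It responds as follows.

- It answers UAV-MQ$(\rho)$ with $F_{f,g_*}(\rho)$, using Lemma 10(a).
- On EQ$(h)$, it submits a circuit for $h\circ e$ to its own EQ oracle. If the reply is "yes", it outputs this circuit and stops. If the reply is $x$, it gives $e(x)$ to $\mathcal A$.
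- On a request for a random example, it draws $(x,f(x))$ and gives $(e(x),f(x))$ to $\mathcal A$.
- If $\mathcal A$ outputs $h$, it outputs $h\circ e$.

This takes polynomial time. Note that $\mathcal A'$ never chooses a coloring, and uses no random bits beyond those of $\mathcal A$.

Consider exact learning, and fix a teacher for $f$. For each $\gamma$ we define a teacher for $F_{f,g_\gamma}$. It interacts with the teacher for $f$ just as $\mathcal A'$ does and passes on the same counterexamples, but it answers each UAV-MQ with the true value $F_{f,g_\gamma}(\rho)$. If $\mathcal A'$ would stop on a "yes", this teacher continues in any legal way. Its counterexamples are legal because, by Lemma 6(a),
$$F_{f,g_\gamma}(e(x))=f(x)\ne h(e(x)).$$

Fix the random bits of $\mathcal A$ and of the teacher for $f$. The run of $\mathcal A'$ is now determined, and it contains at most $T(p)$ UAV-MQs. Only now choose $\gamma$ at random. By Lemma 10(b), with probability at least $1-1/(16p)$ all the answers in this run are correct for $F_{f,g_\gamma}$. In that event, the simulated run coincides with the run of $\mathcal A$ against the teacher for $F_{f,g_\gamma}$ until $\mathcal A'$ stops. If the latter run succeeds, then so does $\mathcal A'$. Either it received a "yes", or $\mathcal A$ outputs some $h\equiv F_{f,g_\gamma}$, in which case $h\circ e\equiv f$.

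If $\mathcal A$ is deterministic, it succeeds for every $\gamma$. At least one $\gamma$ makes the runs coincide, so $\mathcal A'$ succeeds. If $\mathcal A$ is randomized, averaging over $\gamma$ and the random bits shows that $\mathcal A'$ succeeds with probability at least $2/3-1/(16p)>1/2$. Running it twice and checking each output with EQ raises this to at least $3/4$.

For PAC learning, the simulated examples are drawn from the image under $e$ of the original distribution. They are labeled correctly for every $F_{f,g_\gamma}$. The error of $h$ on this image equals the error of $h\circ e$ on the original distribution. Apply the same argument, fixing the examples along with the random bits. The failure probability is at most $\delta/2+1/(16p)\le\delta$. □

Since UAV-MQ can simulate MQ, and $\mathcal G$ is a class of DNF formulas, we obtain an equivalence.

**Corollary 12** *For polynomial-time exact learning with* EQ *and circuits as hypotheses, the following are equivalent:*

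*(a) DNF is learnable with* MQ;

*(b) DNF is learnable with* UAV-MQ;

*(c) $\mathcal G$ is learnable with* UAV-MQ.

*This holds for deterministic learners and for randomized learners. It also holds for polynomial-time PAC learning.*

We next combine the reduction with the theorem of Angluin and Kharitonov.

**Corollary 13** *Assume that there are one-way functions that cannot be inverted by polynomial-size circuits, and that DNF is not PAC learnable in polynomial time from random examples alone. Then $\mathcal G$, and hence DNF, is neither UAV exactly learnable nor UAV PAC learnable in polynomial time with the* UAV-MQ *oracle.*

**Proof:** By Observation 1 and Theorem 11, such a learner would give a polynomial-time exact or PAC learner for DNF with MQ. An exact learner gives a PAC learner by the standard replacement of equivalence queries with random samples [2]. By the result of [5] stated in Section 3, DNF would then be PAC learnable in polynomial time without queries. □

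The second assumption follows from any one of the assumptions of [12, 13, 24] listed in Section 3. By Theorem 9, the corollary remains true if the learner has an EV oracle for formulas of $\mathcal G$. In contrast, $\mathcal G$ is learnable in polynomial time in the RUAV model [15, Theorem 12].

An EV oracle for arbitrary hypotheses is a different matter, because it solves NP-complete problems. The next corollary shows that in its presence the UAV oracles still add nothing.

**Corollary 14** *Let hypotheses be boolean circuits. DNF is UAV exactly learnable in polynomial time using* UAV-MQ, UAV-EQ *and* EV *if and only if it is exactly learnable in polynomial time using* MQ, EQ *and an* NP *oracle. This holds for deterministic learners and for randomized learners.*

**Proof:** EV for circuits and an NP oracle simulate each other in polynomial time. Neither depends on the target. So the proofs of Observation 1 and Theorem 11 are unchanged when both learners have such an oracle, which gives the forward implication.

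The converse is the argument of [15, Corollary 4]. Suppose UAV-EQ returns $\rho$ with $h(\rho)\ne f(\rho)$. Then one of the two functions is constant on the completions of $\rho$, and the other takes the opposite value on some completion. Such a completion can be found by specifying one attribute at a time, using UAV-MQ for $f$ or EV for $h$. It is a total counterexample. □

For randomized learners both statements in Corollary 14 are true, by [10]. That algorithm uses depth-3 hypotheses. As a by-product of our construction, DNF hypotheses cannot take their place. (The query complexity of learning with DNF hypotheses in the standard model is studied in [18, 19, 17].)

**Corollary 15** *Consider an exact learner for $\mathcal G_p$ with unlimited computing power that uses* UAV-MQ *and either* EQ *or* UAV-EQ. *Suppose that it makes fewer than $2^{p-2}$ queries, and that its hypotheses, including its output, are DNF formulas with at most $2^p/(2K)$ terms. Then for some target and teacher it fails with probability at least $1/2$.*

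**Proof:** Let $f$ be the constant 1. All $2^p$ examples $\mathrm{enc}(x)$ are positive for $F_{f,g_*}$. View a term that implies $F_{f,g_*}$ as a partial example $\rho$, and suppose it covers some $\mathrm{enc}(x)$. If $|S_j|\ge K$ for some $j$, then Lemma 4 and Lemma 6(c) give a completion of $\rho$ on which Pub and $g_*$ are both 0. This is impossible. So by Lemma 3 the term covers fewer than $2K$ encodings. Hence every permitted hypothesis differs from $F_{f,g_*}$ on some total example.

Fix the learner's random bits. Answer its membership queries according to $F_{f,g_*}$, and answer each equivalence query with the first total example on which the hypothesis differs from $F_{f,g_*}$. Choose such an example for the final output as well. At most $2^{p-2}$ examples are involved. By Lemma 10(b), with probability at least $1/2$ a random $F_{f,g_\gamma}$ agrees with $F_{f,g_*}$ on all of them. In that event the run is legal for this target and the output is wrong. Averaging over the random bits yields a single $\gamma$ for which the learner fails with probability at least $1/2$, against a teacher who gives the above replies whenever they are legal. □

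## 7 CONCLUSION

We have shown that allowing unspecified attributes in membership queries does not change whether DNF is learnable by circuits in polynomial time. The problem keeps its full difficulty on a class for which all such queries are easy to answer.

Our evaluation algorithm uses list recovery and bipartite matching, whereas the RUAV teacher only inspects individual terms. It would be interesting to locate the boundary between the two. For example, is DNF learnable, with arbitrary hypotheses, from a teacher who answers by unit propagation?

Theorem 9 concerns membership queries only. Deciding whether two guarded formulas are equivalent is as hard as it is for general DNF. We do not know whether a class with the properties of $\mathcal G$ can also have a polynomial-time equivalence test. Finally, our reduction increases the number of attributes by a large polynomial. It therefore leaves open whether UAV-MQs improve the exponent in learning algorithms that run in time $2^{n^{c}}$.
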